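# Sharp thresholds for spurious solutions in smoothed SAA for stochastic linear semidefinite inverse optimal value problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smoothed sample average approximation (SAA) of an inverse optimal value problem whose forward problem is a linear semidefinite program with $n$ variables and an $m\times m$ constraint. Let $N$ be the sample size and $\mu_N\to0$ the Fischer–Burmeister smoothing parameter. We ask when the KKT points of the subproblems approach stationary points of the inverse problem itself, rather than of its complementarity reformulation. The instances considered have linearly independent mean constraint matrices, primal and dual strict feasibility, a box of nonzero cost vectors, and data with finite nonsingular covariance. We prove that convergence in probability to the Clarke stationary set holds for every such instance if and only if $m\le3$, or $n=1$, or $n\ge m(m+1)/2-1$, or both $n\le m$ and $N\mu_N^2\to0$. In every remaining case we construct a convex inverse problem whose subproblems have, with probability not tending to zero, strict local minimizers arbitrarily near a nonstationary point.

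**Keywords:** Inverse optimal value problem, Sample average approximation, Smoothing, Spurious local minimizers

## 1 Introduction

Inverse optimization recovers the parameters of a model from information about its solution. The subject grew from the work of Burton and Toint [4] on shortest paths and now includes conic models [12]. In the inverse optimal value problem of Ahmed and Guan [1], the information is a target $v^*$ for the optimal value.

Lu, Hu, Xue and Chen [15] introduced a stochastic semidefinite version. For data $a=(A_1,\dots,A_n,B)$ in the space $\mathbb D:=(\mathbb S^m)^{n+1}$, write
$$\mathcal A_a(x):=x_1A_1+\dots+x_nA_n,\qquad S_a(x):=B-\mathcal A_a(x).$$
Given random data $a(\xi)$ with mean $\bar a$ and a box $\mathcal C=[c^L,c^U]\subset\mathbb R^n$, the problem is
$$\min_{c\in\mathcal C}\ \tfrac12(Q(c)-v^*)^2,\qquad Q(c):=\min_x\{c^Tx: S_{\bar a}(x)\succeq0\}.\tag{1}$$
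The optimality conditions of the forward problem lead to the reformulation
$$\begin{aligned}\min_{c,x,Y}\quad&\tfrac12(c^Tx-v^*)^2\\ \text{s.t.}\quad&c\in\mathcal C,\quad \mathcal A_{\bar a}^*(Y)+c=0,\quad S_{\bar a}(x)\succeq0,\quad Y\succeq0,\quad\langle S_{\bar a}(x),Y\rangle=0.\end{aligned}\tag{2}$$
Replacing complementarity by the smooth Fischer–Burmeister (FB) equation gives
$$\begin{aligned}\min_{c,x,Y}\quad&\tfrac12(c^Tx-v^*)^2\\ \text{s.t.}\quad&c\in\mathcal C,\quad \mathcal A_a^*(Y)+c=0,\quad Y+S_a(x)-\big(Y^2+S_a(x)^2+2\mu^2I\big)^{1/2}=0.\end{aligned}\tag{3}$$
The method of [15] solves (3) with $(a,\mu)=(a_N,\mu_N)$. Here $a_N$ is the average of $N$ independent copies of $a(\xi)$, and $\mu_N$ is a deterministic positive sequence tending to zero. Theorem 3.2 of [15] states that limits of KKT points are S-stationary for (2). It assumes strict complementarity, inactive bounds and injectivity of $\mathcal A_{\bar a}^*$. The last condition requires $n\ge t(m):=m(m+1)/2$.

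However, even a local minimizer of (2) can have a cost vector that is not stationary for (1). This raises the question studied here: *for which sizes $(m,n)$ and which sequences $\mu_N$ do the KKT points of (3) approach stationary points of the inverse problem (1) itself?*

The closest results do not decide this. Dempe and Dutta [7] showed that complementarity reformulations of bilevel programs can acquire extra local minimizers. Recent methods for semidefinite complementarity constraints [11, 17] work with stationarity concepts for the complementarity problem. For finitely many inequality constraints, smoothing is known to give Clarke-type stationary limits under linear independence together with strong monotonicity or a strong second-order condition; see Facchinei, Jiang and Qi [9] and Xu, Dai, Liu and Wang [20]. These conditions, like the strong convexity assumed by Hong and Grigas [10], make the forward solution unique. They therefore exclude every point where $Q$ is nonsmooth.

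Genericity does not settle the question either. Generic semidefinite programs have unique solutions [2], but in (1) the cost is selected by an optimization. Jiang, He, Hong and Zhang [13] show that random perturbation gives lower-level regularity at almost every parameter, but in general not at all parameters. Sampling can also create spurious minimizers in nonsmooth problems [18].

We answer the question for the following class of instances. The operator $\mathcal A_{\bar a}$ is injective, the forward problem and its dual are strictly feasible for all $c\in\mathcal C$, the box does not contain $0$, and $a(\xi)$ has finite nonsingular covariance. If $m\le3$, convergence in probability to the Clarke stationary set of (1) always holds. For $m\ge4$ the answer is given by Table 1.

**Table 1** Convergence to the stationary set of (1) when $m\ge4$.

| Number of variables | $N\mu_N^2\to0$ | $N\mu_N^2\not\to0$ |
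|---|---|---|
| $n=1$ | always holds | always holds |
| $2\le n\le m$ | always holds | can fail |
| $m<n\le t(m)-2$ | can fail | can fail |
| $t(m)-1\le n\le t(m)$ | always holds | always holds |

Each failure occurs at strict local minimizers of (3), for an instance in which (1) is convex and has optimal value zero. In the second row, it is the sampling error that removes these minimizers. To prove this we show that spurious KKT points force the data to lie within $O(\mu)$ of an algebraic set of codimension at least $m-n+1$. Estimating a probability through the distance to an exceptional algebraic set is an idea from the study of condition numbers [6], and dimension counts for a fixed cost appear in [2].

Section 2 reduces (3) to a problem in $c$ alone. Section 3 contains the convergence theorems. Section 4 constructs the spurious minimizers and completes the classification, and Section 5 discusses a remedy.

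We use the following notation. Matrices carry the trace inner product and the Frobenius norm. The unit vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $N_{\mathcal C}(c)$ is the normal cone of $\mathcal C$ at $c$. For $Z\in\mathbb S^m$ we write $Z=Z_+-Z_-$ with $Z_\pm\succeq0$ and $Z_+Z_-=0$. "With probability one" is abbreviated w.p.1.

## 2 Preliminaries

Call a pair $(a,c)$ *regular* if $\mathcal A_a$ is injective and there are $\hat x$ and $\hat Y\succ0$ with $S_a(\hat x)\succ0$ and $\mathcal A_a^*(\hat Y)+c=0$. Since $\mathcal A_a^*$ is then onto, the regular pairs form an open set, and $\hat x,\hat Y$ can locally be chosen to depend continuously on $(a,c)$.

**Assumption 2.1.** *The pair $(\bar a,c)$ is regular for every $c\in\mathcal C$, and $0\notin\mathcal C$.*

**Assumption 2.2.** *The random data $a(\xi)$ have finite second moments and a nonsingular covariance operator on $\mathbb D$.*

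Under Assumption 2.1, $Q$ is finite and concave near $\mathcal C$. Its Clarke subdifferential at $c$ is the optimal set $F(c)$ of the forward problem.

**Definition 2.1.** *A point $c\in\mathcal C$ is (Clarke) stationary for (1) if*
$$0\in(Q(c)-v^*)F(c)+N_{\mathcal C}(c).$$
*The set of these points is $\mathcal K^*$. The set of $c$-components of KKT points of (3) is $\mathcal K(a,\mu)$, and*
$$\Delta_N:=\sup\{\operatorname{dist}(c,\mathcal K^*):c\in\mathcal K(a_N,\mu_N)\},\qquad\sup\emptyset:=0.$$

By concavity, a stationary point with $Q(c)<v^*$ maximizes $Q$ over $\mathcal C$. Hence every stationary point with $Q(c)\le v^*$ solves (1) globally. The events involving $\Delta_N$ or local minimizers of (3) are semialgebraic conditions on $a_N$, so they are measurable.

The FB equation is known to describe the central path; see Kanzow and Nagel [14]. The next lemma records this fact and the derivatives we need. Let $\phi(x):=-\log\det S_a(x)$ on $\{x:S_a(x)\succ0\}$.

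**Lemma 2.1.** *Let $(a,c)$ be regular and $\mu>0$.*

*(a) The equations in (3) have a unique solution $(x,Y)$, which is smooth in $(a,c,\mu)$. The point $x$ minimizes $c^Tx+\mu^2\phi(x)$, and $Y=\mu^2S^{-1}$ with $S:=S_a(x)$. Put $q(c)=q_{a,\mu}(c):=c^Tx$. For $c\in\mathcal C$, the triple $(c,x,Y)$ is a KKT point of (3) if and only if*
$$0\in(q(c)-v^*)\nabla q(c)+N_{\mathcal C}(c).\tag{4}$$
*It is a (strict) local minimizer of (3) if and only if $c$ is one of $\frac12(q-v^*)^2$ on $\mathcal C$.*

*(b) Define*
$$H:=\nabla^2\phi(x),\quad h:=H^{-1}\nabla\phi(x),\quad y:=x+h,\quad D:=S^{-1/2}\mathcal A_a(h)S^{-1/2},\quad R:=I-D.$$
*Then $\nabla q(c)=y$, and $D$ is the orthogonal projection of $I$ onto $L:=S^{-1/2}\mathcal A_a(\mathbb R^n)S^{-1/2}$. Moreover,*
$$S_a(y)=S^{1/2}RS^{1/2},\qquad\operatorname{Tr}R=\|R\|^2,\qquad\|D\|\le\sqrt m,\qquad|c^Th|\le m\mu^2.\tag{5}$$

*(c) For $z\in\mathbb R^n$, put $W:=S^{-1/2}\mathcal A_a(z)S^{-1/2}$ and $\dot c:=-\mu^2Hz$. Then*
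$$\dot c^{\,T}\nabla^2q(c)\,\dot c=-2\mu^2\operatorname{Tr}(RW^2).$$

*Proof.* (a) Put $X:=(Y^2+S^2+2\mu^2I)^{1/2}$. Operator monotonicity gives $X\succeq(Y^2+2\mu^2I)^{1/2}\succ Y$. Thus $Y+S=X$ implies $S\succ0$. Squaring gives $SY+YS=2\mu^2I$, whose unique solution is $Y=\mu^2S^{-1}$. Conversely, such a pair solves the FB equation.

Since $\nabla\phi(x)=\mathcal A_a^*(S^{-1})$, the other equation becomes $c+\mu^2\nabla\phi(x)=0$. Up to a constant, $c^Tx+\mu^2\phi(x)$ equals $\langle\hat Y,S_a(x)\rangle-\mu^2\log\det S_a(x)$. It is strictly convex with compact sublevel sets, so $x$ exists and is unique.

At the solution, the derivative $\dot\Phi$ of $Y+S-X$ satisfies
$$X\dot\Phi+\dot\Phi X=S\dot Y+\dot YS+Y\dot S+\dot SY.$$
It vanishes exactly when $\dot Y=-\mu^2S^{-1}\dot SS^{-1}$. With $\dot S=-\mathcal A_a(\dot x)$, this gives $\mathcal A_a^*(\dot Y)=\mu^2H\dot x$. As $H\succ0$, the Jacobian of the equations in $(x,Y)$ is nonsingular. The remaining claims follow from the implicit function theorem and elimination of the equality multipliers.

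(b) The derivative of $x$ with respect to $c$ is $-\mu^{-2}H^{-1}$, so $\nabla q=x-\mu^{-2}H^{-1}c=y$. For $W$ as in (c),
$$\langle D,W\rangle=z^THh=z^T\nabla\phi(x)=\langle I,W\rangle.$$
This is the projection property. Together with $c^Th=-\mu^2\|D\|^2$, it yields (5).

(c) The direction $\dot c$ gives $\dot x=z$. Differentiating $Hh=\nabla\phi(x)$, we get $H\dot y=2Hz-\nabla^3\phi(x)[z,h,\cdot]$. Now use $z^THz=\operatorname{Tr}W^2$ and $\nabla^3\phi(x)[z,z,h]=2\operatorname{Tr}(DW^2)$. □

**Lemma 2.2.** *Suppose that Assumption 2.1 holds. There is $M>0$ such that, for all $a$ near $\bar a$, all $c\in\mathcal C$ and all $0<\mu\le1$, the pair $(a,c)$ is regular and*
$$\|x\|,\ \|h\|,\ \|S\|,\ \|Y\|\le M,\qquad\lambda_{\max}(Y)\ge1/M.$$
*If $(a_j,c_j,\mu_j)\to(\bar a,c,0)$ with $c_j\in\mathcal C$, then $q_{a_j,\mu_j}(c_j)\to Q(c)$. Every accumulation point $(x,h,Y)$ of $(x_j,h_j,Y_j)$ satisfies*
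$$x\in F(c),\qquad c^Th=0,\qquad\mathcal A_{\bar a}^*(Y)+c=0,\qquad S_{\bar a}(x)Y=0,\qquad0\ne Y\succeq0.$$

*Proof.* Put $\hat S:=S_a(\hat x)$. From $\langle S-\hat S,Y-\hat Y\rangle=0$ we obtain
$$\langle S,\hat Y\rangle+\langle\hat S,Y\rangle=m\mu^2+\langle\hat S,\hat Y\rangle.$$
This bounds $S$ and $Y$ locally in $(a,c)$, and hence uniformly by compactness of $\mathcal C$. Injectivity and $\mathcal A_a(h)=S^{1/2}DS^{1/2}$ then bound $x$ and $h$. The lower bound on $Y$ follows from $\mathcal A_a^*(Y)=-c$ and $0\notin\mathcal C$. For the last assertions, pass to the limit in the constraints, in $S_jY_j=\mu_j^2I$ and in (5). □

## 3 Convergence results for the SAA method

Limits of $x$ are subgradients of $Q$, but condition (4) involves $y=x+h$. We first treat the sizes for which limits of $y$ are subgradients too. This property is usually called gradient consistency [5].

**Lemma 3.1.** *Suppose that Assumption 2.1 holds, and that $m\le3$, $n=1$ or $n\ge t(m)-1$. If $(a_j,c_j,\mu_j)\to(\bar a,c,0)$ with $c_j\in\mathcal C$, then every accumulation point of $y_j$ lies in $F(c)$.*

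*Proof.* Pass to a subsequence with $(x_j,h_j,Y_j,R_j)\to(x,h,Y,R)$. Put $S:=S_{\bar a}(x)$ and $y:=x+h$. By Lemma 2.2, $c^Ty=Q(c)$, so it suffices to prove that $S_{\bar a}(y)=S^{1/2}RS^{1/2}$ is positive semidefinite. This is clear if $h=0$. That covers $n=1$, because $c^Th=0$ and $c\neq0$.

Assume $h\ne0$. Let $V$ be the range of $S$, and let $R_V$ be the compression of $R$ to $V$. We must show $R_V\succeq0$. The matrix $\mathcal A_{\bar a}(h)=S^{1/2}(I-R)S^{1/2}$ is nonzero. It is orthogonal to $\hat Y\succ0$ because $c^Th=0$, so it is indefinite. Hence $\dim V\ge2$, and $R_V$ has an eigenvalue greater than $1$.

(a) Let $m\le3$. Since $SY=0$ and $Y\ne0$, we have $m=3$ and $\dim V=2$. Let $v$ be a unit vector spanning $\ker S$, and set
$$W_j:=S_j^{-1/2}S_{a_j}(\hat x)S_j^{-1/2}\succ0.$$
Then $\operatorname{Tr}W_j\to\infty$ and $S_j^{1/2}W_jS_j^{1/2}$ is bounded, so $W_j/\operatorname{Tr}W_j\to vv^T$. Also $W_j-I\in L_j$, so $\langle R_j,W_j\rangle=\operatorname{Tr}R_j$ is bounded. It follows that $v^TRv=0$. If $r_1\le r_2$ are the eigenvalues of $R_V$, then (5) gives
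$$0=\operatorname{Tr}R-\|R\|^2\le r_1(1-r_1)+r_2(1-r_2).$$
Since $r_2>1$, we conclude that $r_1>0$.

(b) Let $n\ge t(m)-1$. Since $R\ne0$ and $R_j\perp L_j$, we must have $n=t(m)-1$. Let $U_j$ be a unit normal to the range of $\mathcal A_{a_j}$, with $U_j\to U$ along a subsequence. Both $R_j$ and $S_j^{1/2}U_jS_j^{1/2}$ lie on the line $L_j^\perp$. Therefore $S^{1/2}US^{1/2}$ is a multiple of $R$.

Suppose $R_V$ has a negative eigenvalue. Then $v^TRv=0$ for some nonzero $v\in V$. The vector $u:=S^{1/2}v\ne0$ satisfies $u^TUu=0$, so $uu^T=\mathcal A_{\bar a}(z)$ for some $z$. Since $Yu=0$, we obtain
$$0=u^TYu=-c^Tz=u^T\hat Yu>0,$$
a contradiction. □

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and that $m\le3$, $n=1$ or $n\ge t(m)-1$. Then $\Delta_N\to0$ w.p.1 for every sequence $\mu_N\to0$.*

*Proof.* By the strong law of large numbers, $a_N\to\bar a$ w.p.1. On this event, let points $c_N\in\mathcal K(a_N,\mu_N)$ converge to $c$ along a subsequence. The graph of $N_{\mathcal C}$ is closed, so Lemmas 2.2 and 3.1 allow us to pass to the limit in (4). Thus $c\in\mathcal K^*$, and compactness of $\mathcal C$ finishes the proof. □

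We now turn to $n\le m$, where gradient consistency can fail. We use the following standard facts about semialgebraic sets [3, 8]:

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- Projections and Zariski closures do not increase dimension.
- A semialgebraic family of $k$-dimensional sets over an $l$-dimensional base has dimension $k+l$.

**Lemma 3.2.** *Suppose that Assumption 2.1 holds and $2\le n\le m$. For each $\varepsilon>0$ there are $\rho,K>0$ and a real algebraic set $\Sigma\subset\mathbb D$ of codimension at least $m-n+1$ with the following property. If $\|a-\bar a\|\le\rho$, $0<\mu\le\rho$, and some $c\in\mathcal K(a,\mu)$ satisfies $\operatorname{dist}(c,\mathcal K^*)\ge\varepsilon$, then*
$$\operatorname{dist}(a,\Sigma)\le K\mu.$$

*Proof.* (a) *Reduction.* There is $\delta>0$ such that, for small $\rho$, every such $c$ satisfies $q(c)\ne v^*$ and $\|h\|\ge\delta$. Otherwise there would be a sequence of such points with $a_j\to\bar a$ and $\mu_j\to0$, along which either $q=v^*$ or $h_j\to0$. By Lemma 2.2 and (4), its accumulation points would lie in $\mathcal K^*$, which is impossible.

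Since $q(c)\ne v^*$, condition (4) shows that $(c,y)$ belongs to the $n$-dimensional set
$$\Lambda:=\{(c,y)\in\mathcal C\times\mathbb R^n:\ y_i(c_i-c_i^L)(c_i-c_i^U)=0,\ i=1,\dots,n\}.$$

(b) *The exceptional set.* Put $\theta:=1+1/(2\sqrt m)$, and let $\mathcal R$ be the finite set $\{\theta^j:j\in\mathbb Z\}\cap[\delta/2,2M]$. Define
$$\Pi:=\{(c,y,p,Z):\ (c,y)\in\Lambda,\ p\in\mathbb R^n,\ c^Tp=0,\ \|p\|\in\mathcal R,\ Z\in\mathbb S^m,\ Z_-\ne0\}.$$
Because $c\ne0$, this semialgebraic set has dimension at most $n+(n-2)+t(m)$. Let $u=u(Z)$ be a semialgebraic choice of unit eigenvector for the largest eigenvalue of $Z_-$. For each element of $\Pi$, consider the following linear equations in $a'\in\mathbb D$:
$$S_{a'}(y-p)-Z_+=0,\qquad\mathcal A_{a'}^*(Z_-)+c=0,\qquad(I-uu^T)\mathcal A_{a'}(p)u=0.\tag{6}$$
Their left sides take values in $\mathbb S^m\times\mathbb R^n\times u^\perp$. Given $(E,b,v)$ in this space, add to $a'$ the increments
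$$\dot A_i=\frac{b_iZ_-}{\|Z_-\|^2}+\frac{p_i(uv^T+vu^T)}{\|p\|^2},\qquad\dot B=E+\sum_{i=1}^n(y_i-p_i)\dot A_i.\tag{7}$$
Since $Z_-u$ is parallel to $u$, the left sides of (6) change by exactly $(E,b,v)$. Hence (6) defines an affine subspace of codimension $t(m)+n+m-1$.

Let $\Sigma$ be the Zariski closure of the union of these subspaces over $\Pi$. Its codimension is at least
$$\big(t(m)+n+m-1\big)-\big(2n-2+t(m)\big)=m-n+1.$$

(c) *An approximate solution of (6).* Take $a,\mu,c$ as in the statement. The constants below do not depend on them.

Let $h^\perp$ be the projection of $h$ onto $c^\perp$. By (5), $h^\perp=h+O(\mu^2)$, so $\delta/2\le\|h^\perp\|\le M$ for small $\rho$. Choose $\sigma\in[1,\theta]$ such that $p:=\sigma h^\perp$ has its norm in $\mathcal R$. Since $(\sigma-1)\|D\|\le1/2$, the matrix
$$S':=S_a(y-\sigma h)=S^{1/2}\big(I+(\sigma-1)D\big)S^{1/2}$$
satisfies $0\preceq S'\preceq\frac32S$.

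Following Minty's parametrization [16] of complementary pairs, put $Z:=S'-Y$. Then $S'-Z_+=Y-Z_-$. All four matrices are positive semidefinite and $\langle Z_+,Z_-\rangle=0$, so
$$\|Y-Z_-\|^2=\langle S'-Z_+,Y-Z_-\rangle\le\langle S',Y\rangle\le\tfrac32m\mu^2.\tag{8}$$
For small $\rho$ this gives $\lambda_{\max}(Z_-)\ge1/(2M)$, and so $(c,y,p,Z)\in\Pi$. By (8), the first two left sides of (6) are $O(\mu)$ at $a'=a$. For the third, note that
$$\mathcal A_a(h)Y=\mu^2S^{1/2}DS^{-1/2}=\mu\,S^{1/2}DY^{1/2}=O(\mu).$$
With (8) this yields $\mathcal A_a(p)Z_-=O(\mu)$. Applying this matrix to $u$ gives $\mathcal A_a(p)u=O(\mu)$.

(d) *Correction.* Apply (7) with $(E,b,v)$ equal to the negatives of the three residuals. The norms $\|Z_-\|$ and $\|p\|$ are bounded below, and $\|y-p\|$ is bounded above. We therefore obtain a point of $\Sigma$ within $O(\mu)$ of $a$. □

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold, $2\le n\le m$ and $N\mu_N^2\to0$. Then $\Delta_N\to0$ in probability.*

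*If in addition $a(\xi)$ is Gaussian, then for each $\varepsilon>0$ there is $K_\varepsilon>0$ such that, for all large $N$,*
$$\mathbb P(\Delta_N>\varepsilon)\le K_\varepsilon\Big((\sqrt N\mu_N)^{m-n+1}+e^{-N/K_\varepsilon}\Big).\tag{9}$$
*In this case $\Delta_N\to0$ w.p.1 whenever $\sum_N(\sqrt N\mu_N)^{m-n+1}<\infty$.*

*Proof.* Fix $\varepsilon$ and take $\rho,K,\Sigma$ from Lemma 3.2. Put
$$G_N:=\sqrt N(a_N-\bar a),\qquad\Sigma_N:=\sqrt N(\Sigma-\bar a),\qquad\eta_N:=K\sqrt N\mu_N\to0.$$
For large $N$,
$$\mathbb P(\Delta_N>\varepsilon)\le\mathbb P(\|a_N-\bar a\|>\rho)+\mathbb P\big(\operatorname{dist}(G_N,\Sigma_N)\le\eta_N\big).\tag{10}$$
The first term on the right tends to zero. By the central limit theorem, $G_N$ converges in distribution to a Gaussian vector $G$ that has a density on $\mathbb D$.

Let $f$ be a nonzero polynomial vanishing on $\Sigma$. Let $f_l$, of degree $l$, be the lowest nonzero homogeneous part of $b\mapsto f(\bar a+b)$. The polynomials $N^{l/2}f(\bar a+b/\sqrt N)$ vanish on $\Sigma_N$ and converge to $f_l$ uniformly on bounded sets. Fix $r,\gamma>0$. For large $N$, the last event in (10) therefore implies that $\|G_N\|\ge r$ or $|f_l(G_N)|\le\gamma$. The portmanteau theorem gives
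$$\limsup_{N\to\infty}\mathbb P(\Delta_N>\varepsilon)\le\mathbb P(\|G\|\ge r)+\mathbb P(|f_l(G)|\le\gamma).$$
Let $r\to\infty$ and $\gamma\to0$. The right side tends to $\mathbb P(f_l(G)=0)=0$.

For Gaussian data, $G_N$ has the law of $G$, and the first term in (10) decays exponentially. We use Wongkew's theorem [19] in the following form. If a real algebraic set has codimension at least $k$, then the points of a unit ball within distance $\eta\le1$ of it have volume at most $K'\eta^k$. The constant $K'$ depends only on the ambient dimension and the degrees of the defining polynomials.

The same constant thus serves for every $\Sigma_N$. Cover $\mathbb D$ by unit balls centered on a lattice. The suprema of the density of $G$ over these balls are summable, which proves (9). The last claim follows from the Borel–Cantelli lemma. □

**Remark 3.1.** *Theorems 3.1 and 3.2 allow active bounds. They require neither strict complementarity nor uniqueness of the primal or dual solution. In Lemma 3.2, restricting $\|p\|$ to a finite set saves one dimension. Without this step, the count would miss the boundary case $n=m$.*

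## 4 Examples and sharpness of the thresholds

We begin with an instance of the smallest possible size, which can be checked by hand.

**Example 4.1.** Let
$$S_{\bar a}(x)=\operatorname{diag}(x_2-1,\ x_1-1,\ 100-x_1,\ x_1+8),\qquad\mathcal C=[-1,1]\times[\tfrac12,1],\qquad v^*=2.$$
Then $Q(c)=\min\{c_1,100c_1\}+c_2$ and $\mathcal K^*=\{(1,1)\}$. For $a=\bar a$, with sums over $b\in\{1,100,-8\}$, Lemma 2.1 gives
$$c_1=\mu^2\sum_b\frac1{x_1-b},\qquad\frac{\partial q}{\partial c_1}=\frac{\sum_bb\,(x_1-b)^{-2}}{\sum_b(x_1-b)^{-2}},\qquad\frac{\partial q}{\partial c_2}=1.$$
At $x_1=10$ the numerator equals $\frac1{81}+\frac1{81}-\frac2{81}=0$, and its derivative is $\frac1{3645}>0$. Since $x_1$ decreases with $c_1$, the point $c=(7\mu^2/45,\,1)$ is a strict local maximizer of $q$ on $\mathcal C$. There $q=1+23\mu^2/9$. Hence it gives a strict local minimizer of (3) for every $\mu\le1/2$, although its limit $(0,1)$ is not stationary for (1).

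The limiting triple has $x=(10,1)$ and $Y=e_1e_1^T$, and it is strictly complementary. All nearby feasible points of (2) have $c_1=0$ and $x_2=1$, so it is a local minimizer of (2). No necessary optimality condition for (2) can exclude it.

To decide which minimizers of this kind survive sampling, we first build a suitable optimal face in every admissible dimension.

**Lemma 4.1.** *Let $s\ge3$ and $1\le d\le t(s)-2$. There is a strictly feasible pencil $T(w)=R-\mathcal B(w)\in\mathbb S^s$, $w\in\mathbb R^d$, with the following properties.*

*(a) The linear map $\mathcal B$ is injective, $\mathcal B^*(U)=0$ for some $U\succ0$, and $T(0)\not\succeq0$.*

*(b) Let $w(g)$ minimize $g^Tw-\log\det T(w)$, and put $\psi(g):=g^Tw(g)$. There is $g^*$ with $\nabla\psi(g^*)=0$ and $\nabla^2\psi(g^*)\prec0$.*

*Proof.* For small $\alpha>0$, define $r>1$ by $r(r-1)=(s-2)/4-\alpha(1+\alpha)$. Set
$$R:=\operatorname{diag}\big(-\alpha,\ r,\ \tfrac12,\dots,\tfrac12\big),\qquad D:=I-R,\qquad U:=\operatorname{diag}\Big(1,\ \frac{\alpha+s/2}{r-1},\ 1,\dots,1\Big).$$
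Then $\langle R,D\rangle=\langle U,D\rangle=0$. The number $\kappa:=\sum_{i\ge2}U_{ii}^2/R_{ii}$ stays bounded as $\alpha\to0$. Fix a small $\alpha<1/2$ with $\alpha\kappa<1$.

If $W\perp U$, the Cauchy–Schwarz inequality gives $W_{11}^2\le\kappa\sum_{i\ge2}R_{ii}W_{ii}^2$. For nonzero $W\perp U$ it follows that
$$\operatorname{Tr}(RW^2)\ge(1-\alpha\kappa)\sum_{i\ge2}R_{ii}W_{ii}^2+\sum_{i<j}(R_{ii}+R_{jj})W_{ij}^2>0.\tag{11}$$

The space $\{R,U\}^\perp$ has dimension $t(s)-2$ and contains $D$. Choose an injective $\mathcal B$ with range in this space and $\mathcal B(e_1)=D$. Then (a) holds and $T(-e_1)=I$. Any solution of $\mathcal B^*(Y)=-g$ becomes positive definite after adding a large multiple of $U$. Hence Lemma 2.1 applies to $T$ for every $g$, with $\mu=1$.

For $g^*:=-\mathcal B^*(I)$ we have $w(g^*)=-e_1$. The projection of $I=D+R$ onto the range of $\mathcal B$ is $D$. So $h=e_1$, and $R$ is the matrix of Lemma 2.1(b). Thus $\nabla\psi(g^*)=0$. Lemma 2.1(c) and (11) give $\nabla^2\psi(g^*)\prec0$. □

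Now let $m\ge4$ and $s=m-1$. Choose $k\in\{0,s\}$ and put $n=d+k+1$. For $x=(w,\zeta,\eta)\in\mathbb R^d\times\mathbb R^k\times\mathbb R$, define
$$S_{\bar a}(x):=\begin{bmatrix}\eta-1&(\zeta-\mathbf 1)^T\\ \zeta-\mathbf 1&T(w)\end{bmatrix},\qquad\mathcal C:=[-1,1]^d\times[-1,0]^k\times[\tfrac12,1].\tag{12}$$
When $k=0$, the variable $\zeta$ is absent and the off-diagonal blocks are zero.

Assumption 2.1 holds for (12). Injectivity and primal strict feasibility are immediate. For $c=(g,b,\gamma)$, dual feasibility prescribes $Y_{11}=\gamma>0$, the $k$ entries below it, and the image under $\mathcal B^*$ of the lower block of $Y$. Adding a large multiple of $U$ to that block makes $Y$ positive definite.

Set $c^*:=(0,0,1)$ and $v^*:=\max_{\mathcal C}Q$. Then (1) is convex and has optimal value zero. We have
$$Q(g,0,1)=1+\min\{g^Tw:T(w)\succeq0\}.$$
Since $T(0)\not\succeq0$, strict separation gives $v^*>1=Q(c^*)$. Thus $c^*$ lies outside $\mathcal K^*$, which here is the closed set of maximizers of $Q$ on $\mathcal C$.

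Let $\omega(a)$ be the largest absolute value of an off-diagonal entry in the first columns of the matrices of $a$.

**Lemma 4.2.** *For the instance (12) there are $\rho,K>0$ with the following property. Let $\|a-\bar a\|\le\rho$ and $0<\mu\le\rho$. If $k=0$, assume also that $\omega(a)\le\rho\mu$. Then (3) has a strict local minimizer with*
$$\|c-c^*\|\le K\big(\|a-\bar a\|+\mu^2\big).$$

*Proof.* Write $\beta:=\|a-\bar a\|$.

(a) *A nearby cost with a rank-one multiplier.* For $u\in\mathbb R^{k+1}\times\{0\}\subset\mathbb R^m$, consider the last $k+1$ components of $-\mathcal A_a^*(uu^T)$. At $a=\bar a$ they are $(2u_1u_2,\dots,2u_1u_{k+1},u_1^2)$. At $u=e_1$ this map has value $(0,1)$ and a nonsingular Jacobian. The implicit function theorem gives $u=e_1+O(\beta)$ with
$$c^a:=-\mathcal A_a^*(uu^T)=(O(\beta),0,1),\qquad(c^a)^Tx=u^TS_a(x)u-u^TBu.\tag{13}$$

(b) *Rescaling.* Let $P:=[u,e_2,\dots,e_m]$. The coefficients of the pencil $P^TS_a(x)P$ differ from those of (12) by $O(\beta)$. Denote its $(1,1)$ entry by $\eta'$ and the $k$ entries below it by $\zeta'$. The affine map $x\mapsto(w,\zeta',\eta')$ is an $O(\beta)$ perturbation of a translation, so it is invertible. In the coordinates $\tilde x=(w,\tilde\zeta,\tilde\eta):=(w,\zeta'/\mu,\eta'/\mu^2)$ we have
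$$x=(w,\ \mathbf 1+\mu\tilde\zeta,\ 1+\mu^2\tilde\eta)+O\big(\beta(1+\|\tilde x\|)\big).\tag{14}$$
With $J:=\operatorname{diag}(\mu^{-1},1,\dots,1)$, define data $\tilde a$ and $a^0$ by
$$S_{\tilde a}(\tilde x):=JP^TS_a(x)PJ,\qquad S_{a^0}(\tilde x):=\begin{bmatrix}\tilde\eta&\tilde\zeta^T\\ \tilde\zeta&T(w)\end{bmatrix}.$$
The $(1,1)$ entries of these pencils agree, and the coefficients of their lower blocks differ by $O(\beta)$. If $k=s$, their off-diagonal blocks agree. If $k=0$, then $P$ is diagonal, and the coefficients of those blocks differ by $O(\omega(a)/\mu)$. In both cases $\|\tilde a-a^0\|=O(\rho)$.

For $c=c^a+\mu^2(g,0,0)$, relation (13) gives $c^Tx=-u^TBu+\mu^2(g^Tw+\tilde\eta)$. The barriers of $S_a$ and $S_{\tilde a}$ differ by a constant. So the two central points correspond to each other, and
$$q_{a,\mu}\big(c^a+\mu^2(g,0,0)\big)=-u^TBu+\mu^2q_{\tilde a,1}(g,0,1).\tag{15}$$

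(c) *The local minimizer.* The pair $(a^0,(g,0,1))$ is regular. For $\mu=1$, its central point minimizes
$$g^Tw+\tilde\eta-\log\big(\tilde\eta-\tilde\zeta^TT(w)^{-1}\tilde\zeta\big)-\log\det T(w).$$
The minimizer is $(w(g),0,1)$, so $q_{a^0,1}(g,0,1)=1+\psi(g)$. Now apply Lemma 4.1(b) and the implicit function theorem. For small $\rho$, the function $g\mapsto q_{\tilde a,1}(g,0,1)$ has a critical point $\hat g$ near $g^*$ with negative definite Hessian.

Put $\hat c:=c^a+\mu^2(\hat g,0,0)=c^*+O(\beta+\mu^2)$. By (15), $\hat c$ is a strict local maximizer of $q_{a,\mu}$ on the face of $\mathcal C$ where the last $k+1$ coordinates equal their upper bounds.

The point $x+\nabla^2\phi(x)^{-1}\nabla\phi(x)$ is covariant under affine changes of variables. Hence $\nabla q_{a,\mu}(\hat c)$ is the image under (14) of the bounded vector $\nabla q_{\tilde a,1}(\hat g,0,1)$. Its last $k+1$ components are $1+O(\mu+\beta)>0$. Therefore $\hat c$ is a strict local maximizer of $q_{a,\mu}$ on all of $\mathcal C$.

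Finally, (15) gives $q_{a,\mu}(\hat c)=1+O(\beta+\mu^2)<v^*$. Lemma 2.1(a) completes the proof. □

**Theorem 4.1.** *Let $m\ge4$ and $2\le n\le t(m)-2$. There are $\bar a,\mathcal C,v^*$ satisfying Assumption 2.1, for which (1) is convex with optimal value zero, and a point $c^*\in\mathcal C$ at positive distance from $\mathcal K^*$, such that the following holds.*

*Let $a(\xi)$ have mean $\bar a$ and finite second moments, let $\mu_N\to0$, and fix $\varepsilon>0$. Let $E_N$ be the event that the $N$-th subproblem has a strict local minimizer with $\|c-c^*\|\le\varepsilon$.*

*(a) If $n>m$, then w.p.1 the event $E_N$ occurs for all large $N$.*

*(b) If $n\le m$, then $\liminf\mathbb P(E_N)>0$ along every subsequence on which $N\mu_N^2$ is bounded away from zero. If $N\mu_N^2\to\infty$, then $\mathbb P(E_N)\to1$.*

*(c) If $n\le m$ and the matrices of $a(\xi)-\bar a$ are diagonal, then the conclusion of (a) holds.*

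*Proof.* For $n>m$, use (12) with $k=m-1$ and $d=n-m$. This is admissible because $t(m)-m=t(m-1)$. Part (a) follows from Lemma 4.2 and the strong law of large numbers.

For $n\le m$, take $k=0$ and $d=n-1$. This is admissible because $m-1\le t(m-1)-2$ for $m\ge4$. In case (c) we have $\omega(a_N)=0$, and the same argument applies.

In general $\omega(a_N)\le\|a_N-\bar a\|$. For large $N$, the event $E_N$ thus contains
$$\big\{\|\sqrt N(a_N-\bar a)\|<\rho\sqrt N\mu_N\big\}.$$
A centered Gaussian law gives positive mass to every open ball about zero. Part (b) now follows from the central limit theorem. □

We can now state the full classification.

**Theorem 4.2.** *Let $1\le n\le t(m)$, and let $\mu_N>0$ tend to zero. The following statements are equivalent.*

*(a) For every instance of size $(m,n)$ satisfying Assumptions 2.1 and 2.2, $\Delta_N\to0$ in probability.*

*(b) At least one of the following holds: $m\le3$; $\ n=1$; $\ n\ge t(m)-1$; $\ n\le m$ and $N\mu_N^2\to0$.*

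*The equivalence remains true if KKT points are replaced by strict local minimizers in the definition of $\Delta_N$.*

*Proof.* Theorems 3.1 and 3.2 show that (b) implies (a). For data near $\bar a$, local minimizers of (3) are KKT points by Lemma 2.1(a), so this covers both definitions.

If (b) fails, then $m\ge4$ and $2\le n\le t(m)-2$, and either $n>m$ or $\limsup N\mu_N^2>0$. Take the instance of Theorem 4.1, with $a(\xi)-\bar a$ standard Gaussian on $\mathbb D$ and $\varepsilon:=\frac12\operatorname{dist}(c^*,\mathcal K^*)$. On $E_N$ we have $\Delta_N\ge\varepsilon$ under either definition, and $\limsup\mathbb P(E_N)>0$. Hence (a) fails. □

**Remark 4.1.** *Smoothing changes the forward value by at most the duality gap $m\mu^2$. Balancing this against a sampling error of order $N^{-1/2}$ suggests $\mu_N\asymp N^{-1/4}$. For $m\ge4$ and $2\le n\le m$, this choice is too large to guarantee stationarity: the exact requirement is $\mu_N=o(N^{-1/2})$.*

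**Remark 4.2.** *Theorem 4.1(c) shows that the nonsingularity in Assumption 2.2 cannot be dropped from Theorem 3.2. The first experiment of [15] has $m=3$ and falls under Theorem 3.1. The second has $n=m\ge5$ and diagonal noise. In that setting no choice of $\mu_N$ gives a guarantee for all instances.*

## 5 Concluding remarks

Under Assumptions 2.1 and 2.2, we have determined all sizes and smoothing sequences for which the smoothed SAA method is guaranteed to approach stationary points of the inverse problem. For $m\ge4$ and $2\le n\le t(m)-2$, two conditions are needed. There must be at most $m$ variables, and the smoothing parameter must vanish faster than the sampling error. The negative results are worst-case statements, and they do not estimate how often a particular solver reaches a spurious minimizer.

The classical barrier smoothing of a value function avoids the difficulty. If $c^Tx$ in the objective of (3) is replaced by $c^Tx-\mu^2\log\det S_a(x)$, the reduced value function has gradient $x$ instead of $x+h$. By Lemma 2.2, the eigenvalues of $S$ lie in $[\mu^2/M,M]$, so the added term tends to zero uniformly. The proof of Theorem 3.1 then applies under Assumption 2.1 to every size and every $\mu_N\to0$. For the unmodified method, it remains open to characterize the singular covariance structures that suffice for convergence.
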